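# Less Noise Never Certifies Less: Laplace Smoothing of Convex Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The noise level in randomized smoothing is usually thought to trade accuracy for certified radius. We ask whether this trade-off exists for the tight $\ell_1$ certificate of Laplace smoothing when the class being certified is convex. It does not. In every dimension, lowering the noise never lowers the certified radius, and raises every positive radius unless the class is a coordinate half-space. The result amounts to a sharp dilation inequality for the product Laplace measure on arbitrary convex sets, the counterpart of the Landau–Shepp inequality for Gaussians. We prove it for a family of noises that joins Laplace to Gaussian and has every tail exponent in $[1,2)$. For noise with tails lighter than Gaussian, the statement fails even for linear classifiers.

## 1 Introduction

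Randomized smoothing replaces a classifier by its majority vote under input noise, and turns the size of the majority into a robustness certificate. Teng et al. (2019) found the tight binary certificate for Laplace noise of scale $\lambda$. If a class receives probability $P_A\ge 1/2$, the vote is constant within $\ell_1$ distance
$$R=-\lambda\log[2(1-P_A)].$$

To use this certificate one must choose $\lambda$. In their Appendix D, Teng et al. fix the base classifier and collect the noise levels that certify a given radius into a set, the *Rectified Optional Parameter Space* (ROPS). They compute it when the class is an interval of the line, and report it by its supremum. This suggests a question: **if one noise level certifies a radius, does every smaller level certify it too?**

The formula does not decide this. As $\lambda$ decreases, the first factor shrinks while $P_A$ typically grows. For general classifiers either effect can win (Section 5). The natural extension of the interval example is a convex class. This covers multi-class linear classifiers, Euclidean nearest-prototype classifiers with one prototype per class, and sublevel sets of input-convex networks (Amos et al., 2017; Pfrommer et al., 2023).

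The obstacle is asymmetry. An input rarely sits at a center of symmetry of its class, and the sharp dilation inequalities in the literature on the Laplace measure require symmetry in every coordinate.

In this work we answer the question positively for all convex classes and identify the equality cases. We write Laplace noise as Gaussian noise with random variances. Reducing $\lambda$ can then be viewed as shrinking either the Gaussian factor or the variances. Neither view is sufficient alone, but choosing the better one level by level gives the exact bound.

## 2 Related Work

**Randomized smoothing.** Lecuyer et al. (2019) gave an $\ell_1$ certificate for Laplace noise. Cohen et al. (2019) gave the tight Gaussian certificate, Teng et al. (2019) the tight binary Laplace certificate, and Yang et al. (2020) an $\ell_1$ certificate for all i.i.d. even log-concave noise. These results concern one noise level at a time. Mohapatra et al. (2021) study how decision regions shrink as Gaussian noise grows.

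**Dilation inequalities.** For Gaussian measure, half-spaces grow most slowly under dilation among convex sets of a given measure at least $1/2$ (Landau & Shepp, 1970; Sudakov & Tsirelson, 1974). This settles the Gaussian version of our question. Latała & Oleszkiewicz (1999) proved the analogue for symmetric sets. Lovász & Simonovits (1993) treat symmetric sets under any log-concave measure. The closest work on the Laplace measure is by Nayar & Tkocz (2013; 2014), whose sharp inequality covers convex sets invariant under all coordinate sign changes. We know of no earlier sharp inequality for this measure on arbitrary convex sets.

**Gaussian mixtures.** Eskenazis et al. (2018) transferred the B-inequality and the correlation inequality from Gaussians to the Laplace measure by conditioning on the variances. We borrow this conditioning, the entropy method of Nayar & Tkocz, and the heat equation for $\Phi^{-1}$ used by Borell (2003). The new ingredients are Lemma 3.1(2) and Lemma 3.2.

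## 3 Preliminaries

Let $\varphi$ and $\Phi$ be the standard normal density and c.d.f., and write $s_\pm=\max\{\pm s,0\}$. Let $W\in(0,\infty)^d$ have i.i.d. exponential coordinates of mean one. Let $G$ be an independent standard Gaussian vector.

**Definition 1 (noise).** *For $\alpha\in(0,1]$, let $Z$ have coordinates $Z_i=\sqrt{2W_i^{\alpha}}\,G_i$, and let $F$ be their c.d.f.*

The density $F'$ is even, continuous and positive. For $\alpha=1$ it is the Laplace density $\frac12e^{-|s|}$, so $F^{-1}(p)=-\log[2(1-p)]$ for $p\ge 1/2$. As $\alpha\to0$ the noise becomes Gaussian. In between, $-\log(1-F(s))$ has order $s^{2/(1+\alpha)}$ for large $s$.

**Definition 2 (radius and ROPS).** *Fix a base classifier $f$, a class $c_A$ with region $K=\{f=c_A\}\neq\mathbb R^d$, and an input $x$. For $\lambda>0$ and $r\ge0$, set*
$$P_\lambda(x)=\mathbb P(x+\lambda Z\in K),\qquad R(\lambda)=\lambda F^{-1}(P_\lambda(x)),\qquad \Lambda_r=\{\lambda>0:R(\lambda)\ge r\}.$$

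For $\alpha=1$, a positive $R(\lambda)$ is the certificate of Teng et al., and $\Lambda_r$ is their ROPS without the normalizing factor $\sqrt2$.

For $\alpha<1$, a positive $R(\lambda)$ is also a certified $\ell_1$ radius. Yang et al. (2020) prove this formula for i.i.d. even log-concave noise. Our $Z_i$ is log-concave because it is a Gaussian mixture whose variance has a log-concave density (Yu, 2017). The proofs below do not depend on this interpretation.

We need two lemmas. For bounded measurable $h\ge0$ on $(0,\infty)^d$, with expectations taken over $W$, write
$$\operatorname{Ent}(h)=\mathbb E[h\log h]-\mathbb Eh\log\mathbb Eh,\qquad \mathcal J(h)=\mathbb E\Big[\Big(\sum_iW_i-d\Big)h(W)\Big].$$
The vector $W/\tau$ has density $\tau^de^{-\tau\sum_i w_i}$. Differentiating this density shows that $\mathbb Eh(W/\tau)$ is smooth in $\tau>0$, with
$$\frac{d}{d\tau}\mathbb Eh(W/\tau)\Big|_{\tau=1}=-\mathcal J(h),\qquad \Big|\frac{d}{d\tau}\mathbb Eh(W/\tau)\Big|\le\frac{\sqrt d\,\sup h}{\tau}.\tag{1}$$

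The first lemma bounds this rate of change by entropy. Part 1 is due to Nayar & Tkocz (2013), and is closely related to the IFRA closure theorem of reliability theory (Block & Savits, 1976). Part 2 permits a limited failure of monotonicity. Both are proved in Appendix A.

**Lemma 3.1 (entropy bound).** *Let $h:(0,\infty)^d\to[0,1]$.*

1. *If $h$ is nondecreasing in each coordinate, then $\mathcal J(h)\ge\operatorname{Ent}(h)$.*
2. *If $h$ is locally Lipschitz and $\sum_i(w_i\partial_ih)_-\le h/2$ almost everywhere, then $\mathcal J(h)\ge\operatorname{Ent}(h)-\mathbb Eh$.*

The second lemma is one-dimensional. For $y,b>0$ and $s\in[0,1]$, put
$$k(y)=2\varphi(y),\qquad \omega(s)=\frac2\alpha\, s\log\frac1s,\qquad S_b(y)=\exp\Big(-\Big(\frac{b^2}{2y^2}\Big)^{1/\alpha}\Big).$$
The function $\omega$ is strictly concave, and $S_b$ is the c.d.f. of $b/\sqrt{2W_1^\alpha}$. Integrals without limits are over $y\in(0,\infty)$. We have
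$$yS_b'=\omega(S_b),\qquad \int S_b\,k=2(1-F(b)),\qquad \int\omega(S_b)\,k=2bF'(b).\tag{2}$$
The first identity is a direct computation. The second computes $\mathbb P(|Z_1|>b)$ by conditioning on $|G_1|$. The third follows by differentiating the second in $b$, since $-b\,\partial_bS_b=yS_b'$.

**Lemma 3.2 (comparison of profiles).** *Let $n\ge 0$, and let $S:(0,\infty)\to[n,1]$ be nondecreasing and Lipschitz as a function of $\log y$. Let $m_0\ge0$, with $m_0=0$ if $n=0$. If $m_0+\int Sk=\int S_bk$, then*
$$m_0\,\omega'(n)+\int\max\{yS',\omega(S)\}\,k\ \ge\ \int\omega(S_b)\,k.$$
*The first term is read as $0$ when $m_0=0$. The inequality is strict unless $S=S_b$.*

The proof is in Appendix B.

## 4 Main Results

### 4.1 Monotone certificates for convex classes

A *coordinate half-space* is a set of the form $\{z:z_i\le s\}$ or $\{z:z_i\ge s\}$.

**Theorem 1.** *Let $d\ge1$ and $\alpha\in(0,1]$. Let $K\subsetneq\mathbb R^d$ be convex, with $\mathbb P(Z\in K)\ge1/2$. Then for all $t\ge1$,*
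$$F^{-1}\big(\mathbb P(Z\in tK)\big)\ \ge\ t\,F^{-1}\big(\mathbb P(Z\in K)\big).\tag{3}$$
*If $t>1$ and $\mathbb P(Z\in K)>1/2$, equality holds exactly when the closure of $K$ is a coordinate half-space.*

*Consequently, for a convex class and any input, $R(\lambda)\ge0$ implies $R(\lambda')\ge R(\lambda)$ for all $0<\lambda'\le\lambda$.*

**Some remarks:**

1. For Laplace noise, (3) reads
$$\mathbb P(Z\notin tK)\le\tfrac12\big(2\,\mathbb P(Z\notin K)\big)^t.\tag{4}$$
2. Since $P_\lambda(x)$ is continuous in $\lambda$, each $\Lambda_r$ is empty, an interval $(0,\lambda_r]$, or $(0,\infty)$. The supremum therefore describes the whole ROPS.
3. Suppose all classes of a fixed base classifier are convex. Then certified accuracy, computed from $R$ with exact probabilities, is nonincreasing in $\lambda$ at every positive radius and on every data set. The curves for different noise levels never cross.

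**Proof sketch:** (The full proof is in Appendix C.) It suffices to bound the derivative at $t=1$. Let $\Phi(a(W))$ be the probability of $K$ given $W$, and let $S(y)=\mathbb P(a(W)<y)$. Three questions organize the proof.

1. *How fast does dilation reduce $S(y)$ for $y>0$?* Gaussian isoperimetry gives a rate of at least $yS'(y)$. The event $\{a<y\}$ is also increasing in $W$, so Lemma 3.1(1) gives a rate of at least $\omega(S(y))$.
2. *What happens where $a<0$?* Raising one variance can then raise the probability of $K$, so monotonicity is lost. Ehrhard's inequality limits the loss to what Lemma 3.1(2) allows.
3. *Why is the larger of the two rates enough?* We cut the $y$-axis where $S$ crosses the profile $S_b$ of a coordinate half-space. One rate rewards moving mass to the right and the other rewards moving it to the left. Every deviation from $S_b$ therefore gains, which is Lemma 3.2.

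### 4.2 Tight certificates across noise levels

For Laplace noise, one probability estimate now controls the vote at all smaller noise levels and all nearby inputs.

**Theorem 2 (Laplace case).** *Let $\alpha=1$ and let the class region $K$ be convex.*

1. *Suppose $P_\lambda(x)\ge\underline{P_A}\ge1/2$, and put $r=-\lambda\log[2(1-\underline{P_A})]$. For all $0<\lambda'\le\lambda$ and $\|\delta\|_1\le r$,*
$$P_{\lambda'}(x+\delta)\ \ge\ 1-\tfrac12\exp\Big(-\frac{r-\|\delta\|_1}{\lambda'}\Big).$$
*A single convex class attains this bound for all values of $\lambda'$ and $\|\delta\|_1$.*

2. *If the $\ell_1$ distance $D$ from $x$ to the complement of $K$ is positive, then $\sup_\lambda R(\lambda)=\lim_{\lambda\to0}R(\lambda)=D$. Hence $\Lambda_r$ is nonempty for $r<D$ and empty for $r>D$.*

Theorem 1 and the Gaussian case provide a noise with monotone certificates for each tail exponent in $[1,2]$. No larger exponent is possible.

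**Theorem 3 (light tails).** *In Definition 2, let $Z$ instead have i.i.d. coordinates with an even log-concave density and c.d.f. $F$. Suppose $-s^{-2}\log(1-F(s))\to\infty$ as $s\to\infty$. Then in some dimension there are a linear classifier, an input and levels $\lambda'<\lambda$ with $0<R(\lambda')<R(\lambda)$.*

This includes uniform noise and densities proportional to $e^{-|s|^p}$ with $p>2$. Both theorems are proved in Appendix D.

### 4.3 Method comparison

Table 1 lists bounds on $\mathbb P(Z\notin tK)$ in terms of $q=\mathbb P(Z\notin K)\le1/2$.

**Table 1: Dilation bounds for convex sets**

| Method | Noise | Symmetry of $K$ | Bound |
|---|---|---|---|
| Landau & Shepp | Gaussian | none | $1-\Phi(t\Phi^{-1}(1-q))$ |
| Nayar & Tkocz | Laplace | every coordinate | $q^t$ |
| Lovász & Simonovits | log-concave | $K=-K$ | $q^{(t+1)/2}$ |
| The same, applied to $K\cap(-K)$ | even log-concave | none | $(2q)^{(t+1)/2}$ |
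| **Theorem 1** | Laplace | none | $\frac12(2q)^t$ |
| **Theorem 1** | any $\alpha\in(0,1]$ | none | $1-F(tF^{-1}(1-q))$ |

Take Laplace noise and $t=5$. At $q=0.01$, symmetrization gives $8\cdot10^{-6}$, while (4) gives $1.6\cdot10^{-9}$. At $q=0.4$, symmetrization gives $0.512$, which is worse than the trivial bound $q$, while (4) gives less than $0.164$.

No improvement of the exponent in the symmetrized bound would answer our question. That bound equals $2q$ at $t=1$, whereas monotonicity of $R$ requires a bound with the exact value and the sharp slope there.

## 5 Examples

The following examples are computed in closed form, with $d=2$ and $x=0$.

**A linear classifier.** Let $K=\{z_1+z_2\le1\}$. For Laplace noise, $\mathbb P(Z_1+Z_2>s)=\frac14(2+s)e^{-s}$ when $s\ge0$. Thus
$$R(\lambda)=1-\lambda\log\Big(1+\frac1{2\lambda}\Big),$$
which decreases from $1$ to $1/2$. For uniform noise on $[-\lambda,\lambda]^2$ with $\lambda>1/2$, the same classifier has $R(\lambda)=1-\frac1{4\lambda}$, which increases.

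**A union of two half-planes.** Let $K=\{z_1\le1\}\cup\{z_2\le1\}$. For Laplace noise, $1-P_\lambda(0)=\frac14e^{-2/\lambda}$, so $R(\lambda)=2+\lambda\log2$ increases. Convexity therefore cannot be weakened to being star-shaped about the input.

## 6 Conclusion

For a convex class, the Laplace noise levels that certify a given radius form an interval starting at zero. Coordinate half-spaces, which make the certificate of Teng et al. tight under shifts of the input, are also the only extremal classes under changes of scale. Any gain in this certificate from larger noise must come from non-convexity, retraining or finite-sample estimation.

Our intermediate noises have the same tail exponents as the generalized Gaussians $e^{-|s|^p}$, $1<p<2$, but they are different distributions. We do not settle whether (3) holds for the generalized Gaussians themselves.

## A Proof of Lemma 3.1

First let $d=1$ and assume $h\not\equiv0$. In part 1, $h$ is nondecreasing. In part 2, $wh'\ge-h/2$ almost everywhere, so $\sqrt w\,h(w)$ is nondecreasing. In both cases, $h$ stays positive once it is positive. Define
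$$T(w)=\int_w^\infty h(y)e^{-y}\,dy>0,\qquad M(w)=e^wT(w).$$
Since $T'=-he^{-w}$ almost everywhere and $T(0)=\mathbb Eh$,
$$\mathbb E[h\log M]=\mathbb E[Wh]+\int_0^{T(0)}\log s\,ds=\mathcal J(h)+\mathbb Eh\log\mathbb Eh.$$
Therefore
$$\operatorname{Ent}(h)=\mathcal J(h)+\mathbb E\big[h\log(h/M)\big].\tag{5}$$
The value $M(w)$ is an average of $h$ over $(w,\infty)$. In part 1 this gives $M\ge h$, so the last term of (5) is nonpositive.

In part 2, take $w$ with $h(w)>0$. Jensen's inequality and Tonelli's theorem give
$$\log\frac{h(w)}{M(w)}\le\int_w^\infty\log\frac{h(w)}{h(y)}\,e^{w-y}\,dy\le\int_w^\infty\!\!\int_w^y\frac{(h'(s))_-}{h(s)}\,ds\;e^{w-y}\,dy=\int_w^\infty\frac{(h'(s))_-}{h(s)}\,e^{w-s}\,ds.$$
Multiply by $h(w)e^{-w}$, use $h(w)/h(s)\le\sqrt{s/w}$, and integrate over $w$:
$$\mathbb E\big[h\log(h/M)\big]\le\int_0^\infty(h'(s))_-\,e^{-s}\int_0^s\sqrt{s/w}\,dw\,ds=2\,\mathbb E\big[(Wh'(W))_-\big].\tag{6}$$

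For general $d$, use the tensorization inequality $\operatorname{Ent}(h)\le\sum_i\mathbb E\operatorname{Ent}_i(h)$, where $\operatorname{Ent}_i$ is entropy in coordinate $i$ with the others fixed (Ledoux, 2001, Chapter 5). The one-dimensional hypotheses hold on almost every coordinate line. The terms $\mathbb E[(W_i-1)h]$ from (5) sum to $\mathcal J(h)$, which proves part 1. In part 2, the additional terms from (6) sum to
$$2\,\mathbb E\sum_i(W_i\partial_ih)_-\le\mathbb Eh.\qquad\blacksquare$$

## B Proof of Lemma 3.2

If $S=S_b$, then $m_0=0$ and equality follows from (2). Assume that $\Delta=S-S_b$ is not identically zero.

The open set $\{\Delta\ne0\}$ has countably many component intervals $I$, and $\Delta$ has constant sign on each. Put
$$m_I=\int_I\Delta\,k\neq0,\qquad g_I=\int_I\big(\max\{yS',\omega(S)\}-\omega(S_b)\big)k.$$
Both families are absolutely summable, because the factors multiplying $k$ are bounded. By hypothesis, $m_0+\sum_Im_I=0$. The integrand defining $g_I$ is nonnegative on $\{\Delta=0\}$, so it suffices to prove
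$$m_0\,\omega'(n)+\sum_Ig_I>0.\tag{7}$$

**Two bounds on each interval.** The function $yk\Delta$ tends to zero at both ends of $I$. At $0$ and $\infty$ this holds because $yk\to0$, and at any other endpoint because $\Delta=0$ there. Using $\omega(S_b)=yS_b'$ and $(yk)'=(1-y^2)k$, integration by parts gives
$$g_I\ge\int_Iy\Delta'k=\int_I(y^2-1)\Delta\,k=:A_Im_I.$$
The other entry of the maximum gives
$$g_I\ge\int_I\frac{\omega(S)-\omega(S_b)}{S-S_b}\,\Delta\,k=:B_Im_I.$$
Here $A_I$ and $B_I$ are averages of $y^2-1$ and of chord slopes of $\omega$, under the probability density $\Delta k/m_I$ on $I$. Set
$$\theta_I=\begin{cases}\max\{A_I,B_I\}&\text{if }m_I>0,\\ \min\{A_I,B_I\}&\text{if }m_I<0.\end{cases}$$
Then $g_I\ge\theta_Im_I$. If $m_0>0$, add an index $0$ with mass $m_0$, $\theta_0=\omega'(n)$ and $g_0=\theta_0m_0$.

**Ordering.** We claim that $\theta_I>\theta_{I'}$ whenever $m_I>0>m_{I'}$. There are three cases.

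- *$I$ lies to the right of $I'$.* Since $y^2-1$ is increasing, $\theta_I\ge A_I>A_{I'}\ge\theta_{I'}$.
- *$I$ lies to the left of $I'$.* At the right endpoint of $I$, the functions $S$ and $S_b$ share a value $s_0\in(0,1)$. Both are at most $s_0$ on $I$ and at least $s_0$ on $I'$. Strict concavity of $\omega$ gives $\theta_I\ge B_I>\omega'(s_0)>B_{I'}\ge\theta_{I'}$.
- *$I$ is the index $0$.* On $I'$ we have $n\le S<S_b$. Hence $\theta_0=\omega'(n)>B_{I'}\ge\theta_{I'}$.

**Summation.** The masses are nonzero and sum to zero, so both signs occur. By the claim, $\kappa=\sup\{\theta_I:m_I<0\}$ is finite and $(\theta_I-\kappa)m_I\ge0$ for every index. These terms cannot all vanish, since the claim is strict. Summing over all indices, including $0$ if present,
$$\sum_Ig_I=\sum_I(g_I-\kappa m_I)\ge\sum_I(\theta_I-\kappa)m_I>0.$$
This is (7). $\blacksquare$

## C Proof of Theorem 1

We use three known facts about the standard Gaussian measure $\gamma$. Write $\Psi(C)=\Phi^{-1}(\gamma(C))$, and let $B$ be the closed Euclidean unit ball. Let $C,C'$ be convex sets with measures in $(0,1)$.

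- **(G1)** $\Psi(C+sB)\ge\Psi(C)+s$ for $s\ge0$ (Sudakov & Tsirelson, 1974; Borell, 1975).
- **(G2)** $\Psi(sC+(1-s)C')\ge s\Psi(C)+(1-s)\Psi(C')$ for $s\in[0,1]$ (Ehrhard, 1983).
- **(G3)** The map $z\mapsto\Psi(C+z)$ is 1-Lipschitz in the Euclidean norm (see Salman et al., 2019, Lemma 2).

The boundary of a convex set is null, so we may take $K$ closed. It has nonempty interior because it has positive probability. It also contains $0$. Otherwise it would lie in a half-space at positive distance from $0$, which has probability below $1/2$.

For $w\in(0,\infty)^d$, define
$$C_w=\operatorname{diag}\big((2w_i^\alpha)^{-1/2}\big)K,\qquad a(w)=\Psi(C_w),\qquad h(w)=\big(1-2\Phi(a(w))\big)_+.$$
The function $a$ is finite and smooth, and $h$ is locally Lipschitz. Since $tC_w=C_{t^{-2/\alpha}w}$,
$$Q(t):=2\,\mathbb P(Z\notin tK)=\mathbb E\big[2-2\Phi(a(t^{-2/\alpha}W))\big].\tag{8}$$
By the discussion preceding (1), $Q$ is smooth.

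**Step 1: shrinking all variances together.** This is the classical argument for the Gaussian case. Let $\rho(w)$ be the Euclidean distance from $0$ to the boundary of $C_w$.

A supporting half-space at a nearest boundary point has measure $\Phi(\rho(w))$. Hence $a(w)\le\rho(w)$, with equality only if $C_w$ is a half-space. For $t\ge1$, convexity gives
$$tC_w=C_w+(t-1)C_w\supseteq C_w+(t-1)\rho(w)B.$$
By (G1),
$$a(t^{-2/\alpha}w)\ge a(w)+(t-1)\rho(w)\ge t\,a(w).\tag{9}$$

**Step 2: changing one variance.** For $z\in\mathbb R^d$ and $v\in(0,\infty)^d$, let
$$u(z,v)=\Phi^{-1}\Big(\mathbb P\big(z+\operatorname{diag}(\sqrt{2v_i})\,G\in K\big)\Big).$$
Then $a(w)=u(0,v)$ with $v_i=w_i^\alpha$. The function $\Phi(u)$ satisfies $\partial_{v_i}\Phi(u)=\partial_{z_i}^2\Phi(u)$, so
$$\partial_{v_i}u=\partial_{z_i}^2u-u\,(\partial_{z_i}u)^2.$$
Applying (G2) to translates of one convex set shows that $u$ is concave in $z$. By (G3), the numbers $\eta_i=2v_i(\partial_{z_i}u(0,v))^2\ge0$ satisfy $\sum_i\eta_i\le1$. Thus
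$$w_i\partial_ia=\alpha v_i\,\partial_{v_i}u\le-\frac\alpha2\,\eta_i\,a.\tag{10}$$

Where $a>0$, (10) gives $\partial_ia\le0$. Hence $a_+$ is nonincreasing along every coordinate line. For each $y>0$, the indicator of $\{a<y\}=\{a_+<y\}$ therefore satisfies the hypothesis of Lemma 3.1(1).

Where $a<0$, we have $h=\int_0^{|a|}k\ge|a|\,k(|a|)$. Using (10) and $\alpha\le1$,
$$w_i\partial_ih=-k(|a|)\,w_i\partial_ia\ge-\frac\alpha2\,\eta_i\,|a|\,k(|a|)\ge-\frac{\eta_i}2\,h.$$
On $\{h=0\}$, the gradient of $h$ vanishes wherever it exists. Summing over $i$ shows that $h$ satisfies the hypothesis of Lemma 3.1(2).

**Step 3: decomposition into levels.** In Steps 3 to 5, assume $\mathbb P(Z\in K)=F(b)$ with $b>0$. For $y>0$, put
$$S(y)=\mathbb P(a(W)<y),\qquad J(y)=\frac2\alpha\mathcal J(\mathbf 1_{\{a<y\}}).$$
Also put $n=\mathbb P(a(W)<0)$ and $m_0=\mathbb Eh$. Then $S\ge n$, and $m_0=0$ if $n=0$. Pointwise,
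$$2-2\Phi(a)=h+\int\mathbf 1_{\{a<y\}}\,k(y)\,dy.$$
By (1), (2), (8) and Fubini's theorem,
$$m_0+\int Sk=Q(1)=\int S_bk,\qquad -Q'(1)=\frac2\alpha\mathcal J(h)+\int Jk.\tag{11}$$

**Step 4: the derivative at $t=1$.** We establish three bounds.

First, the indicator of $\{a<y\}$ has entropy $S(y)\log(1/S(y))$. Lemma 3.1(1) gives $J\ge\omega(S)$.

Second, (9) gives $\{a(t^{-2/\alpha}W)<y\}\subseteq\{a(W)<y/t\}$ for $t\ge1$. Together with (1),
$$0\le S(y)-S(y/t)\le\mathbb P(a(W)<y)-\mathbb P(a(t^{-2/\alpha}W)<y)\le\frac2\alpha\sqrt d\,\log t.$$
So $S$ is Lipschitz in $\log y$. Divide the middle inequality by $t-1$ and let $t\downarrow1$. This gives $J(y)\ge yS'(y)$ for almost every $y$.

Third, suppose $n>0$. Since $\mathbb P(h>0)=n$, Jensen's inequality gives $\operatorname{Ent}(h)\ge m_0\log(1/n)$. Lemma 3.1(2) then yields
$$\frac2\alpha\mathcal J(h)\ge\frac2\alpha\,m_0\Big(\log\frac1n-1\Big)=m_0\,\omega'(n).$$
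If $n=0$, then $\mathcal J(h)=m_0=0$.

Insert these bounds into (11), and apply Lemma 3.2 and (2):
$$-Q'(1)\ge m_0\,\omega'(n)+\int\max\{yS',\omega(S)\}\,k\ge2bF'(b).\tag{12}$$

**Step 5: equality in (12).** Suppose $-Q'(1)=2bF'(b)$. Lemma 3.2 forces $S=S_b$, so $a(W)$ is almost surely positive and has density $S_b'$. By (8), the first inequality of (9) and Fatou's lemma,
$$-Q'(1)\ge\mathbb E[\rho\,k(a)]\ge\mathbb E[a\,k(a)]=\int yS_b'\,k=2bF'(b).$$
Thus $\rho(W)=a(W)$ almost surely, and Step 1 shows that $K$ is a half-space.

Its probability exceeds $1/2$, so we can write $K=\{z:\langle\xi,z\rangle\le b\}$ for some $\xi\ne0$. Then
$$a(W)=b\Big/\sqrt{2\textstyle\sum_i\xi_i^2W_i^\alpha}.$$
The identity $S=S_b$ says that $\sum_i\xi_i^2W_i^\alpha$ has the same law as $W_1^\alpha$. Comparing means and variances gives $\sum_i\xi_i^2=\sum_i\xi_i^4=1$. Hence $\xi=\pm e_i$ for some $i$, and $K$ is a coordinate half-space.

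**Step 6: integration.** Let $b(t)=F^{-1}(\mathbb P(Z\in tK))$. This function is continuously differentiable, and it is nondecreasing because $0\in K$. If $b(1)=0$, this already proves (3).

If $b(1)>0$, apply (12) to $tK$ for each $t\ge1$. Since $Q(t)=2-2F(b(t))$, we obtain
$$2t\,b'(t)F'(b(t))=-tQ'(t)\ge2b(t)F'(b(t)).$$
Thus $(b(t)/t)'\ge0$, which proves (3). By Step 5, this derivative is positive unless $K$ is a coordinate half-space. For a coordinate half-space, $b(t)=tb(1)$ by the definition of $F$.

Finally, apply (3) to $(K-x)/\lambda$ with $t=\lambda/\lambda'$, and multiply by $\lambda'$. This gives $R(\lambda')\ge R(\lambda)$. $\blacksquare$

## D Proof of Theorem 2 and Theorem 3

**Proof of Theorem 2.** For part 1, Theorem 1 gives $R(\lambda')\ge R(\lambda)\ge r$. Equivalently,
$$1-P_{\lambda'}(x)\le\tfrac12e^{-r/\lambda'}.$$
As in Lecuyer et al. (2019) and Teng et al. (2019), shifting the Laplace density by $\delta$ multiplies it by at most $e^{\|\delta\|_1/\lambda'}$. Integrating over the complement of $K$ proves the bound. The class $K=\{z:z_1\le x_1+r\}$ has $P_\lambda(x)=\underline{P_A}$, and gives equality for every $\lambda'$ and every $\delta=se_1$ with $0\le s\le r$.

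For part 2, $K$ contains the open $\ell_1$ ball of radius $D$ about $x$. Since $\|Z\|_1$ is a sum of $d$ independent exponentials,
$$1-P_\lambda(x)\le\mathbb P(\|Z\|_1\ge D/\lambda)=e^{-D/\lambda}\sum_{j=0}^{d-1}\frac{(D/\lambda)^j}{j!}.$$
Hence $\liminf_{\lambda\to0}R(\lambda)\ge D$.

Now fix $\varepsilon>0$, and take a point outside $K$ at $\ell_1$ distance less than $D+\varepsilon$ from $x$. Separating it from $K$ by a hyperplane shows that $\{z\notin K:\|z-x\|_1<D+\varepsilon\}$ has volume $V>0$. Thus
$$1-P_\lambda(x)\ge V(2\lambda)^{-d}e^{-(D+\varepsilon)/\lambda},$$
and $\limsup_{\lambda\to0}R(\lambda)\le D+\varepsilon$. The limit is therefore $D$. By Theorem 1, it is also the supremum. $\blacksquare$

**Proof of Theorem 3.** The function $F^{-1}$ is continuous and strictly increasing on $(0,1)$. Let $b=F^{-1}(\Phi(1))>0$. The tail assumption gives $t>1$ with $F(bt)>\Phi(t)$, so
$$0<F^{-1}(\Phi(t))/t<b.$$
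Let $\sigma^2=\mathbb EZ_1^2$, take $x=0$, and let $K=\{z:\sum_iz_i\le\sigma\sqrt d\}$. As $d\to\infty$, the central limit theorem gives $P_1(0)\to\Phi(1)$ and $P_{1/t}(0)\to\Phi(t)$. Hence
$$R(1)\to b,\qquad R(1/t)\to F^{-1}(\Phi(t))/t.$$
For all large $d$, it follows that $0<R(1/t)<R(1)$. $\blacksquare$
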